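\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of a quantitative functional limit theorem for\\
subcritical non-linear compound marked Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

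\begin{document}
\maketitle

\begin{abstract}
Massat proved a functional central limit theorem for compensated non-linear compound marked Hawkes processes, with rate $T^{-1/10}\ln T$ as $T\to\infty$ in the $1$-Wasserstein distance of the uniform norm. His assumptions are a subcritical Lipschitz non-linearity, a kernel with a finite first moment, and moments of order two for the excitation marks and four for the jump sizes. We give a short proof under the same assumptions, and it yields the better rate $T^{-1/6}\sqrt{\ln T}$. We erase the memory of the process at regular times. This produces a random walk with independent steps, and Doob's inequality bounds the error. Neither Malliavin calculus nor Stein's method is needed.
\end{abstract}

\section{Introduction}

A Hawkes process \cite{Haw} is a counting process $H$ in which every event changes the rate of later events. In the non-linear compound marked model, the $i$-th event occurs at a time $T_i>0$ and carries a mark $X_i$, drawn from a law $\vartheta$ independently of the past. The intensity $\lambda$ of $H$ and the compound process $L$ are
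\begin{equation}\label{eq:model}
\lambda_t=h\Big(\mu+\sum_{T_i<t}b(X_i)\,\phi(t-T_i)\Big),
\qquad L_t=\sum_{T_i\le t}g(X_i),
\end{equation}
where $\mu\in\RR$ and the functions $h,g:\RR\to\RR_+$, $b:\RR\to\RR$ and $\phi:\RR_+\to\RR$ are Borel. Since $b$ and $\phi$ may change sign and $h$ need not be monotone, the model allows inhibition as well as excitation. We are interested in the Brownian approximation of $L$, centered by its compensator, over a long time interval $[0,T]$.

\subsection{Limit theorems for Hawkes processes}

Functional central limit theorems (fCLT) in the subcritical regime are due to Bacry, Delattre, Hoffmann and Muzy \cite{BDHM} for linear Hawkes processes, and to Zhu \cite{Zhu} for non-linear ones with monotone $h$ and $\phi$. Karabash and Zhu \cite{KZ} proved a central limit theorem for the linear marked model. Recently, Cheng and Wang \cite{CW} obtained fCLTs, without rates, for subcritical multivariate non-linear processes whose kernels are only integrable.

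Wasserstein bounds for the value of the process at a single time were derived with the Malliavin--Stein method by Torrisi \cite{Tor}, by Hillairet, Huang, Khabou and R\'eveillac \cite{HHKR}, and by Coutin, Massat and R\'eveillac \cite{CMR}. At the level of paths, Besan\c{c}on, Coutin, Decreusefond and Moyal \cite{BCDM} gave a rate for interpolated linear Hawkes processes.

For the model \eqref{eq:model}, under Assumption \ref{ass} below, Massat \cite[Theorem 3.1]{Mas} established the fCLT together with the rate $T^{-1/10}\ln T$ in the functional $1$-Wasserstein distance. We know of no other proof of this bound. His argument discretizes time, as in \cite{CD}, and applies the multidimensional Malliavin--Stein method to the vector of increments. It requires derivative estimates for the Ornstein--Uhlenbeck semigroup, a bound on the Malliavin derivative of $\lambda$, a covariance estimate for $\lambda$, and a cancellation lemma adapted from \cite{CMR}.

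\subsection{Our contribution}

We give a short proof of Massat's theorem under his assumptions, with the rate improved to $T^{-1/6}\sqrt{\ln T}$ (Theorem \ref{thm:main}). Cut $[0,T]$ into $n$ equal blocks and restart the process from an empty history at the beginning of each block, keeping the same driving Poisson measure. The blocks are now independent and identically distributed, and each restart changes the intensity by $O(1)$ in $L^1(dt\otimes\PP)$. The key observation is that this $L^1$ bound is all one needs to know about the dependence. Indeed, the $L^1$ distance between two intensities is, up to a constant factor, the squared $L^2$ distance between the corresponding martingales. By Doob's inequality, the restarts therefore move the whole normalized path by $O(\sqrt{n/T})$. What remains is a random walk with $n$ independent steps.

Besides the basic rules of Poisson integration, we quote only the inequalities of Doob and of Burkholder--Davis--Gundy, and Skorokhod's embedding for i.i.d.\ sums. All estimates on the Hawkes process are proved here, and so is the rate for the random walk.

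The ingredients have earlier sources. The Poisson imbedding and its $L^1$ contraction are taken from Br\'emaud and Massouli\'e \cite{BM}. The estimate of Lemma \ref{lem:forget} appears in \cite{CMR,Mas}. The control of the discretization error by fourth moments follows \cite{Mas}, although we obtain the moment bound without covariance estimates. Hawkes processes were coupled with independent blocks by Reynaud-Bouret and Roy \cite{RR} in the linear case, and by Davis and Kresin \cite{DK} in the non-linear case with compact memory. Those couplings are in total variation and leave gaps between the blocks, which we do not need. Finally, obtaining rates from Skorokhod's embedding, with or without blocking, is classical \cite{Str,PS}.

Section \ref{sec:prelim} recalls the tools and constructs the process. Section \ref{sec:main} states and proves the theorem, using three lemmata which are proved in Section \ref{sec:lem}.

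\section{Notation and preliminaries}\label{sec:prelim}

\subsection{General notation}

Let $\DD$ be the space of c\`adl\`ag functions from $[0,1]$ to $\RR$, with the $\sigma$-field generated by the coordinates, and let $\|x\|_\infty=\sup_{t\in[0,1]}|x_t|$. For random elements $X,Y$ of $\DD$ with integrable norms, set
\[
d_W(X,Y):=\sup_f\big|\EE f(X)-\EE f(Y)\big|,
\]
where $f$ ranges over the measurable functions on $\DD$ such that $|f(x)-f(y)|\le\|x-y\|_\infty$. This quantity depends only on the two laws and satisfies the triangle inequality. If $X$ and $Y$ are defined on the same space, then $d_W(X,Y)\le\EE\|X-Y\|_\infty$.

We write $\|Z\|_2=(\EE Z^2)^{1/2}$ for a random variable $Z$, and $m_{q,i}=\int|q|^i\,d\vartheta$ for a Borel function $q$. The letter $B$ denotes a standard Brownian motion on $[0,1]$. Constants $C$ may change from line to line and depend only on $(h,\mu,\phi,b,g,\vartheta)$.

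\subsection{Elements of stochastic analysis}

Let $\Ecal=(0,\infty)\times\RR$, and let $N$ be a Poisson random measure on $\RR\times\Ecal$ with intensity $ds\,d\theta\,\vartheta(dx)$. Predictability refers to the natural filtration of $N$. Let $\Ucal$ be the set of non-negative predictable processes $u=(u_t)_{t\in\RR}$ with $\sup_t\EE u_t<\infty$, in which we identify a process with its modifications. For $u\in\Ucal$, a non-negative $q\in L^2(\vartheta)$ and $t\ge0$, put
\[
J_t(q,u):=\int_{(0,t]\times\Ecal}q(x)\ind{\theta\le u_s}\,N(ds,d\theta,dx),
\qquad
M_t(q,u):=J_t(q,u)-m_{q,1}\int_0^tu_s\,ds.
\]
Then $M(q,u)$ is a square-integrable martingale with quadratic variation $J(q^2,u)$. For $u,u'\in\Ucal$, the difference $\ind{\theta\le u_s}-\ind{\theta\le u'_s}$ takes values in $\{-1,0,1\}$, so that
\begin{equation}\label{eq:strip}
\int_0^\infty\big|\ind{\theta\le u_s}-\ind{\theta\le u'_s}\big|^p\,d\theta=|u_s-u'_s|
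\qquad\text{for both }p=1\text{ and }p=2.
\end{equation}
With $p=2$, the isometry for compensated Poisson integrals reads
\begin{equation}\label{eq:iso}
\EE\big|M_t(q,u)-M_t(q,u')\big|^2=m_{q,2}\int_0^t\EE|u_s-u'_s|\,ds.
\end{equation}
Taking $u'=0$ gives the variance of $M_t(q,u)$.

For a c\`adl\`ag martingale $Z$ with $Z_0=0$, the inequalities of Doob and of Burkholder--Davis--Gundy (see \cite{Kal}) give, with a universal constant $c$,
\[
\EE\sup_{s\le t}|Z_s|\le2\|Z_t\|_2
\qquad\text{and}\qquad
\EE\sup_{s\le t}|Z_s|^4\le c\,\big\|[Z]_t\big\|_2^2 .
\]
We also use the following textbook result.

\begin{theorem}[Skorokhod embedding, {\cite[Theorem 14.1]{Kal}}]\label{thm:sko}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ centered random variables. On some probability space there exist a standard Brownian motion $(W_s)_{s\ge0}$ and random times $0=\tau_0\le\tau_1\le\cdots$ with i.i.d.\ increments, such that $(W_{\tau_k})_{k\ge0}$ has the law of $(\xi_1+\dots+\xi_k)_{k\ge0}$ and
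\[
\EE\tau_1=\EE\xi_1^2,\qquad \EE\tau_1^2\le4\,\EE\xi_1^4 .
\]
\end{theorem}

\subsection{Non-linear compound marked Hawkes processes}

The hypotheses are those of \cite{Mas}.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The moments $m_{g,4}$ and $m_{b,2}$ are finite.
\item The kernel $\phi$ is locally bounded, and both $\|\phi\|_{L^1}=\int_0^\infty|\phi(t)|\,dt$ and $m:=\int_0^\infty t|\phi(t)|\,dt$ are finite.
\item The function $h$ is positive, has Lipschitz constant $\alpha$, and $\rho:=\alpha\,m_{b,1}\|\phi\|_{L^1}<1$.
\end{enumerate}
\end{assumption}

As in \cite{Mas}, the process is obtained by thinning $N$. We recall the construction of \cite{BM}, because we need it for all starting times at once. For $u\in\Ucal$, define the predictable process
\[
\Phi(u)_t:=h\Big(\mu+\int_{(-\infty,t)\times\Ecal}\phi(t-s)\,b(x)\ind{\theta\le u_s}\,N(ds,d\theta,dx)\Big),\qquad t\in\RR.
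\]
For each $t$ the integral is almost surely absolutely convergent, and we set it to $0$ where it is not. The Lipschitz property of $h$, the compensation formula and \eqref{eq:strip} with $p=1$ give
\begin{equation}\label{eq:contr}
\EE\big|\Phi(u)_t-\Phi(u')_t\big|\le\alpha\,m_{b,1}\int_0^\infty|\phi(r)|\;\EE|u_{t-r}-u'_{t-r}|\,dr .
\end{equation}
Fix a starting time $a\in[-\infty,\infty)$. Since $\Phi(0)=h(\mu)$, the map $u\mapsto\one_{(a,\infty)}\Phi(u)$ sends $\Ucal$ to itself, and it is a $\rho$-contraction for the distance $\sup_t\EE|u_t-u'_t|$. Its iterates from $0$ therefore converge, in this distance and almost surely at each $t$, to the unique $\lambda^{(a)}\in\Ucal$ such that
\[
\lambda^{(a)}=\one_{(a,\infty)}\Phi(\lambda^{(a)}),
\qquad\text{and moreover}\qquad
\sup_t\EE\lambda^{(a)}_t\le\bar\lambda:=\frac{h(\mu)}{1-\rho}.
\]
The next two properties hold for every iterate, by induction, and hence for the limit.
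\begin{itemize}
\item[(P1)] The process $(\lambda^{(a)}_s)_{s\le t}$ is a measurable function of the restriction of $N$ to $(a,t]\times\Ecal$.
\item[(P2)] For $r\in\RR$, let $N_r$ be obtained from $N$ by subtracting $r$ from the time of each atom. Then $\lambda^{(a+r)}_{t+r}(N)=\lambda^{(a)}_t(N_r)$.
\end{itemize}
Note that $N_r$ has the same law as $N$. In particular, $\lambda^{(-\infty)}$ is stationary.

\begin{definition}
The intensity with empty history is $\lambda:=\lambda^{(0)}$, and the processes of \eqref{eq:model} are $H:=J(1,\lambda)$ and $L:=J(g,\lambda)$. The stationary intensity is $\lambda^\infty:=\lambda^{(-\infty)}$, and its mean is denoted by $\sigma^2:=\EE\lambda^\infty_0$.
\end{definition}

\section{Main result}\label{sec:main}

Write $M:=M(g,\lambda)$ and $\tilde\sigma:=\sigma\sqrt{m_{g,2}}$. For $T>0$, the normalized martingale is
\[
F^{(T)}_t:=\frac{M_{tT}}{\sqrt T}=\frac{L_{tT}-m_{g,1}\int_0^{tT}\lambda_s\,ds}{\sqrt T},\qquad t\in[0,1].
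\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There is a constant $C$ such that, for every $T>0$,
\begin{equation}\label{eq:main}
d_W\big(F^{(T)},\tilde\sigma B\big)\le C\,\frac{\sqrt{\ln(2+T)}}{T^{1/6}} .
\end{equation}
Consequently, $F^{(T)}$ converges in law to $\tilde\sigma B$ in the Skorokhod topology as $T\to\infty$.
\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item For every $T_0>1$, \eqref{eq:main} implies $d_W(F^{(T)},\tilde\sigma B)\le C_{T_0}\,T^{-1/10}\ln T$ for all $T\ge T_0$, which is the bound of \cite[Theorem 3.1]{Mas}. That bound is printed for all $T>0$, but it has to be read in this way, since its right-hand side vanishes at $T=1$ and is negative for $T<1$.
\item We do not claim that the exponent $1/6$ is optimal.
\end{enumerate}
\end{remark}

Let $T\ge1$, let $n$ be an integer with $1\le n\le T$, and let $\ell:=T/n\ge1$ be the length of a block. The restarted intensity and its martingale are
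\[
\widehat\lambda:=\sum_{k=0}^{n-1}\one_{(k\ell,(k+1)\ell]}\,\lambda^{(k\ell)}\in\Ucal,
\qquad \widehat M:=M(g,\widehat\lambda).
\]
For $t\in[0,1]$, set $\widehat F_t:=\widehat M_{tT}/\sqrt T$ and $S_t:=\widehat F_{\lfloor nt\rfloor/n}$. Then
\begin{equation}\label{eq:three}
d_W\big(F^{(T)},\tilde\sigma B\big)\le\EE\big\|F^{(T)}-\widehat F\big\|_\infty+\EE\big\|\widehat F-S\big\|_\infty+d_W(S,\tilde\sigma B).
\end{equation}
The next theorem bounds the first term and reduces the other two to questions about independent variables.

\begin{theorem}\label{thm:restart}
Let Assumption \ref{ass} hold, and let $K$ be the constant of Lemma \ref{lem:forget}.
\begin{itemize}
\item[(i)] The blocks $(\widehat M_{k\ell+s}-\widehat M_{k\ell})_{0\le s\le\ell}$, $0\le k<n$, are independent copies of $(M_s)_{0\le s\le\ell}$.
\item[(ii)] We have $\EE\|F^{(T)}-\widehat F\|_\infty\le2\sqrt{m_{g,2}K(n+1)/T}$.
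\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:restart}]
(i) By (P2), the block of index $k$ is the process $(M_s)_{0\le s\le\ell}$ computed from $N_{k\ell}$ in place of $N$. By (P1), it depends only on the restriction of $N$ to $(k\ell,(k+1)\ell]\times\Ecal$. These restrictions are independent.

(ii) We compare both $\lambda$ and $\widehat\lambda$ with $\lambda^\infty$. By (P2), the pair $(\lambda^\infty_{k\ell+t},\lambda^{(k\ell)}_{k\ell+t})$ has the law of $(\lambda^\infty_t,\lambda_t)$. Lemma \ref{lem:forget} then gives
\[
\int_0^T\EE|\lambda_t-\widehat\lambda_t|\,dt
\le\int_0^T\EE|\lambda_t-\lambda^\infty_t|\,dt+n\int_0^\ell\EE|\lambda^\infty_t-\lambda_t|\,dt\le(n+1)K .
\]
By \eqref{eq:iso}, $\|M_T-\widehat M_T\|_2^2\le m_{g,2}K(n+1)$. Both $M$ and $\widehat M$ are martingales in the filtration of $N$, so Doob's inequality applied to $M-\widehat M$ proves (ii).
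\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $T\ge1$. By Theorem \ref{thm:restart}(ii), the first term of \eqref{eq:three} is at most $C\sqrt{n/T}$.

For the second term, we bound the maximum over the blocks by a sum. Theorem \ref{thm:restart}(i) and Lemma \ref{lem:four} give
\[
\EE\big\|\widehat F-S\big\|_\infty^4\le\frac n{T^2}\,\EE\sup_{s\le\ell}|M_s|^4\le\frac{Cn\ell^2}{T^2}=\frac Cn .
\]
Hence the second term is at most $Cn^{-1/4}$.

For the third term, Theorem \ref{thm:restart}(i) shows that $S_t=\xi_1+\dots+\xi_{\lfloor nt\rfloor}$, where the $\xi_k$ are independent copies of the centered variable $M_\ell/\sqrt T$. Lemma \ref{lem:four} gives $n\,\EE\xi_1^4\le C/n$, while \eqref{eq:iso} and Lemma \ref{lem:forget} give
\[
\big|n\,\EE\xi_1^2-\tilde\sigma^2\big|
=\frac{m_{g,2}}{\ell}\,\Big|\int_0^\ell\EE[\lambda_t-\lambda^\infty_t]\,dt\Big|\le m_{g,2}K\,\frac nT .
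\]
Thus Lemma \ref{lem:walk} applies with $v=\tilde\sigma^2$ and $\eps\le C(n^{-1/2}+n/T)$. Adding the three terms, we obtain
\[
d_W\big(F^{(T)},\tilde\sigma B\big)\le C\Big(\sqrt{n/T}+n^{-1/4}\Big)\sqrt{\ln(2+n)} .
\]
The choice $n=\lfloor T^{2/3}\rfloor$ yields \eqref{eq:main}.

For $T<1$, Doob's inequality and \eqref{eq:iso} bound the distance by $\EE\|F^{(T)}\|_\infty+\tilde\sigma\,\EE\|B\|_\infty\le2(m_{g,2}\bar\lambda)^{1/2}+2\tilde\sigma$, so \eqref{eq:main} holds after increasing $C$.

Finally, the Skorokhod distance is dominated by the uniform distance. By \eqref{eq:main}, we therefore have $\EE f(F^{(T)})\to\EE f(\tilde\sigma B)$ for every bounded $f$ which is Lipschitz for the Skorokhod distance. This is equivalent to convergence in law.
\end{proof}

\section{Technical lemmata}\label{sec:lem}

\subsection{Results on the non-linear marked Hawkes process}

In both lemmata, a finite quantity is bounded by a known term plus $\rho$ times itself.

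\begin{lemma}\label{lem:forget}
Under Assumption \ref{ass},
\[
\int_0^\infty\EE|\lambda^\infty_t-\lambda_t|\,dt\le K:=\frac{\alpha\,m_{b,1}\,m\,\sigma^2}{1-\rho}.
\]
\end{lemma}

\begin{proof}
The function $\delta(t):=\EE|\lambda^\infty_t-\lambda_t|$ is bounded, and it equals $\sigma^2$ for $t\le0$. Fix $R>0$ and let $I:=\int_0^R\delta(t)\,dt<\infty$. Then $\int_0^R\delta(t-r)\,dt\le\sigma^2r+I$ for every $r\ge0$. Integrating \eqref{eq:contr} over $t\in(0,R]$, with $u=\lambda^\infty$ and $u'=\lambda$, we get
\[
I\le\alpha\,m_{b,1}\int_0^\infty|\phi(r)|\,(\sigma^2r+I)\,dr=\alpha\,m_{b,1}\,m\,\sigma^2+\rho I .
\]
Hence $I\le K$ for every $R$.
\end{proof}

\begin{lemma}\label{lem:four}
Under Assumption \ref{ass}, $\EE\sup_{s\le t}|M_s|^4\le Ct^2$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $\Lambda_t:=\int_0^t\lambda_s\,ds$, which is almost surely finite. Since $h$ is Lipschitz,
\[
\lambda_s\le h(\mu)+\alpha\int_{(0,s)\times\Ecal}|\phi(s-r)|\,|b(x)|\ind{\theta\le\lambda_r}\,N(dr,d\theta,dx).
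\]
Integrating over $s\in(0,t]$ gives, almost surely,
\[
\Lambda_t\le h(\mu)t+\alpha\|\phi\|_{L^1}J_t(|b|,\lambda)
=h(\mu)t+\rho\Lambda_t+\alpha\|\phi\|_{L^1}M_t(|b|,\lambda).
\]
We move $\rho\Lambda_t$ to the left and then take $L^2$ norms. By \eqref{eq:iso}, for $t\ge1$,
\[
(1-\rho)\|\Lambda_t\|_2\le h(\mu)t+\alpha\|\phi\|_{L^1}(m_{b,2}\bar\lambda t)^{1/2}\le Ct .
\]
Now $[M]_t=J_t(g^2,\lambda)=m_{g,2}\Lambda_t+M_t(g^2,\lambda)$, so \eqref{eq:iso} also gives
\[
\big\|[M]_t\big\|_2\le m_{g,2}\|\Lambda_t\|_2+(m_{g,4}\bar\lambda t)^{1/2}\le Ct .
\]
The Burkholder--Davis--Gundy inequality concludes the proof.
\end{proof}

\subsection{A result on random walks}

The last lemma is a form of the classical $n^{-1/4}$ bound given by Skorokhod's embedding (compare \cite{Str}). We need its dependence on the law of the steps, since this law varies with $T$.

\begin{lemma}\label{lem:walk}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and centered, with $\EE\xi_1^4<\infty$, and let $S_t=\xi_1+\dots+\xi_{\lfloor nt\rfloor}$ for $t\in[0,1]$. For every $v\ge0$,
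\[
d_W\big(S,\sqrt v\,B\big)\le2\sqrt{\eps\,\big(1+\ln(4n+4)\big)},
\qquad\text{where}\quad
\eps:=4\sqrt{n\,\EE\xi_1^4}+\big|n\,\EE\xi_1^2-v\big|+\frac vn .
\]
\end{lemma}

\begin{proof}
Take $W$ and $(\tau_k)$ from Theorem \ref{thm:sko}, and put $s_k:=vk/n$ and $\Delta:=\max_{0\le k\le n}|\tau_k-s_k|$. The martingale $\tau_k-k\,\EE\xi_1^2$ has variance at most $4n\,\EE\xi_1^4$ at time $n$. Doob's inequality therefore gives $\EE\Delta+v/n\le\eps$.

Fix $\kappa>0$ and let
\[
Y:=\max_{0\le k\le n}\ \sup_{s\ge0}\ \big(|W_s-W_{s_k}|-\kappa|s-s_k|\big)\ \ge0 .
\]
Doob's maximal inequality for the positive martingale $\exp(2\kappa W_r-2\kappa^2r)$ shows that
\[
\PP\Big(\sup_{r\ge0}\,(W_r-\kappa r)>y\Big)\le e^{-2\kappa y},\qquad y\ge0 .
\]
For each $k$, we apply this to the four Brownian motions $\pm(W_{s_k+r}-W_{s_k})_{r\ge0}$ and $\pm(W_{s_k-r}-W_{s_k})_{0\le r\le s_k}$. A union bound gives
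\[
\EE Y\le\int_0^\infty\min\big\{1,(4n+4)e^{-2\kappa y}\big\}\,dy=\frac{1+\ln(4n+4)}{2\kappa}.
\]
For $t\in[0,1]$ and $k=\lfloor nt\rfloor$, the definition of $Y$ yields
\[
|W_{\tau_k}-W_{vt}|\le|W_{\tau_k}-W_{s_k}|+|W_{vt}-W_{s_k}|\le\kappa\Big(\Delta+\frac vn\Big)+2Y .
\]
The processes $(W_{\tau_{\lfloor nt\rfloor}})_{t\in[0,1]}$ and $(W_{vt})_{t\in[0,1]}$ have the laws of $S$ and $\sqrt v\,B$, respectively. Hence
\[
d_W\big(S,\sqrt v\,B\big)\le\kappa\eps+\frac{1+\ln(4n+4)}{\kappa},
\]
and we take the infimum over $\kappa>0$.
\end{proof}

\end{document}
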